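# Nonparametric Root Cause Analysis from the Optimal Number of Anomalous Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Root cause analysis asks which mechanisms of a causal system changed between a normal and an anomalous regime. Lin et al. (2026) showed that marginal and local conditional shifts identify these mechanisms without the causal graph. Their result needs both distributions exactly, together with faithfulness, common support, no hidden variables, and no root cause upstream of another. We weaken each of these four conditions and replace the anomalous distribution by a sample of optimal size. Given the normal distribution on $d$ variables, the minimax number of anomalous samples for exact recovery with probability $1-\delta$ is

$$
\Theta\!\left(\frac{\kappa}{\varepsilon^{2}}\Big(\Delta\log\frac{ed}{\Delta}+\log\frac1\delta\Big)\right).
$$

Here $\varepsilon$ is the smallest marginal shift of a root cause, $\Delta$ bounds its number of parents, and $\kappa$ measures how much more sharply all other variables determine it than its parents do. No smoothness or parametric form is assumed, and the number of root causes and the remaining degrees of the graph are unrestricted. The lower bound holds for models that satisfy every assumption of Lin et al. We also show that methods based on empirical averages cannot avoid a search over parent sets, and that some prior information about the normal distribution is necessary.

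## 1 Introduction

A fault in one component of a production line or a software service disturbs the components downstream of it. Root cause analysis (RCA) has to separate the variables whose mechanisms changed from those that only inherited the change. The causal graph is usually unknown. The data are also unbalanced: normal operation can be recorded or simulated at length, whereas a failure must be diagnosed from the few observations made since it began.

Lin et al. (2026, Proposition 4.2) gave a graph-free criterion. If no root cause is an ancestor of another, the root causes are exactly the variables that shift both marginally and conditionally on a set containing their Markov boundary. This is a statement about two exactly known distributions. Its authors leave open finite-sample guarantees, latent confounding and nested root causes.

The criterion does not directly give an efficient procedure. Testing a conditional distribution against all alternatives at a fixed total variation distance can cost the square root of the number of conditioning configurations, even when the normal law is known (Paninski, 2008). This cost is exponential in the size of a discrete Markov boundary and unbounded for a continuous one. The prediction-risk score that Lin et al. use instead can be zero or negative at a true root cause, as their Appendix E shows.

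Our starting point is that an omnibus test is unnecessary. We construct bounded statistics, computed from the normal law, whose anomalous mean is zero at variables affected only by propagation. At a root cause, one of them has mean equal to the *marginal* shift, up to a truncation error, however complicated the new mechanism is. The conditional comparison thus reduces to estimating finitely many means.

The paper makes three contributions.

- **Identification under weaker conditions.** The criterion of Lin et al. is a special case of Proposition 4.3. Common support is relaxed to absolute continuity. Faithfulness can be dropped, and hidden variables are allowed if they are neither root causes nor their parents. If faithfulness and causal sufficiency are kept, root causes may be nested to any depth, provided each directed path between two of them contains a compelled edge.
- **Finite-sample recovery.** Theorem 4.5 recovers the root causes from the number of anomalous samples displayed above. Proposition 4.6 extends it to an estimated normal law.
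- **Optimality.** Theorem 4.7 gives a lower bound that matches up to an absolute constant, simultaneously in $d,\Delta,\kappa,\varepsilon$ and $\delta$.

## 2 Related Work

**Graph-Based RCA.** Given the graph, Budhathoki et al. (2021) attribute a distribution change by exchanging mechanisms between regimes. Our repair effect is one such exchange. Rahman et al. (2026) use graphical knowledge to treat confounded root causes, which we do not cover.

**RCA with an Unknown Graph.** Arbitrary intervention targets are identifiable at the population level under faithfulness conditions on the intervention itself (Squires et al., 2020; see also Jaber et al., 2020; Ikram et al., 2022). Ikram et al. (2025) exploit a partial graph learned before the failure, and our use of the essential graph follows that idea. Guo et al. (2026) identify multiple additive mean shifts, assuming that no incorrect parent set absorbs a shift, and prove asymptotic consistency. Other guarantees concern additive noise models (Chen et al., 2023), linear models (Li et al., 2025) or polytrees (Orchard et al., 2025). Varıcı et al. (2021) prove a finite-sample upper bound for linear Gaussian models, with both regimes sampled. It is quartic in the degree of the targets and assumes interventional faithfulness and incoherence. Our closest predecessor is Lin et al. (2026), from whom we take the scheme of a marginal filter followed by a conditional comparison. We know of no earlier matching sample bounds for the nonparametric problem.

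**Tests Based on a Known Conditional.** Calibrating a test by a known full conditional is the model-X principle of Candès et al. (2018). Kulinski et al. (2020) localize feature shifts through full conditionals, and the centering we use is the Stein operator of the Gibbs sampler (Bresler and Nagaraj, 2019). Our weights are truncated stabilized inverse-probability weights (Robins et al., 2000). These ideas supply validity. The new step is Lemma 4.2, which gives power against every change of mechanism with a sufficiently large marginal effect.

**Lower-Bound Techniques.** We use the mixture method (Ingster and Suslina, 2003), additive secret sharing (Benaloh and Leichter, 1988), and the orthogonality argument for statistical queries (Feldman et al., 2017). Theorem 4.7(c) is in the spirit of Shah and Peters (2020).

## 3 Problem Formulation

**Notation.** Let $X=(X_1,\dots,X_d)$ be real-valued, with categorical values coded as numbers. Densities refer to a product of $\sigma$-finite measures, and $dx$ denotes the relevant factor. We write $P$ for the normal law and $Q$ for the anomalous law.

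**Normal regime.** For an unknown directed acyclic graph (DAG) $G$, the law $P$ has density $\prod_j p_j(x_j\mid x_{\mathrm{Pa}(j)})$.

**Anomalous regime.** The law $Q$ has density $\prod_j q_j(x_j\mid x_{\mathrm{Pa}(j)})$, where $q_j=p_j$ outside an unknown target set $\mathcal T$. Throughout, we assume that $q_t$ vanishes wherever $p_t$ does. The ratio $q_t/p_t$ may be zero or unbounded. For instance, a discrete variable may become stuck at one of the values its mechanism allows.

Let $Q^{(j)}$ be the law obtained from $Q$ by restoring $p_j$, so that $Q^{(j)}=Q$ for $j\notin\mathcal T$. The *repair effect* of a target is

$$
\varepsilon_t=\sup_{a\in\mathbb R}\big|Q(X_t\le a)-Q^{(t)}(X_t\le a)\big|.
$$

If no ancestor of $t$ is a target, $\varepsilon_t$ is the Kolmogorov distance between the two marginals of $X_t$. In that case $\varepsilon_t>0$ is exactly the marginal detectability condition of Lin et al.

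**Tiers.** We allow a known ordered partition of $[d]$ into *tiers*, such that no edge points from a later tier to an earlier one. Let $V_j$ be the tier of $j$, let $D_j$ be the union of the earlier tiers, and put $E_j=(D_j\cup V_j)\setminus\{j\}$. Write $i\prec j$ if $i$ is a strict ancestor of $j$ *in the same tier*. A target $t$ is *unnested* if no target $s$ satisfies $s\prec t$ or $t\prec s$. Two choices of tiers need no knowledge beyond $P$.

1. *A single tier* is always valid. All targets are then unnested exactly when none is an ancestor of another, as Lin et al. assume.
2. If $P$ is faithful to $G$, it determines the essential graph, in which an edge is directed (*compelled*) when all Markov equivalent DAGs orient it alike. This is a chain graph (Andersson et al., 1997), so its *chain components*, in topological order, are tiers. Then $s\prec t$ only if $G$ has a directed path from $s$ to $t$ with no compelled edge.

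**Recovery objective.** Given $P$, the tiers, and independent samples from $Q$, we want to output $\mathcal T$. Lin et al. also designate an outcome that descends from all targets, so that $\mathcal T$ is its root-cause set. We do not need such an outcome.

## 4 Method

Section 4.1 relates repair effects to conditional shifts and derives population identification. Section 4.2 gives the procedure and its guarantee, and Section 4.3 proves optimality.

### 4.1 Root-Cause Identification via Repair Effects

Write $Z_j=X_{E_j}$, and let $\nu_j(x\mid z)$ be the conditional density of $X_j$ given $Z_j=z$ under $P$. With a single tier this is the full conditional. Since $\mathrm{Pa}(j)\subseteq E_j$, we may also write $p_j(x\mid z)$ and $q_j(x\mid z)$.

A target that is almost copied by a child is hard to tell from that child. To quantify this, fix $\kappa\ge1$ and say that $t$ has *$\kappa$-overlap* if $p_t\le\kappa\nu_t$. This holds, for example, for a discrete target whose conditional probabilities $\nu_t$ are all at least $1/\kappa$. To cover unbounded ratios, define the *overlap defect*

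$$
\eta_t(\kappa)=\mathbb E_{Q^{(t)}}\!\int b_t(x,Z_t)\,q_t(x\mid Z_t)\,dx+\mathbb E_{Q}\!\int b_t(x,Z_t)\,p_t(x\mid Z_t)\,dx,
\qquad b_t=\Big(1-\frac{\kappa\nu_t}{p_t}\Big)_+,
$$

with $b_t=0$ where $p_t=0$. Under $\kappa$-overlap the defect is zero. If $P$ has a positive density on a product support, then $\eta_t(\kappa)\to0$ as $\kappa\to\infty$, by dominated convergence.

**Assumption 4.1 (Unnested and detectable targets).** Every target $t$ is unnested, has $\varepsilon_t>0$, and satisfies $\eta_t(\kappa)\to0$ as $\kappa\to\infty$.

The hypotheses of Lin et al. imply this assumption with a single tier.

We now define the statistics. For $A\subseteq V_j\setminus\{j\}$, let $\mu_{j,A}(x\mid z)$ be the conditional density of $X_j$ given $X_{D_j\cup A}$ under $P$. The set $A$ is a guess at the parents of $j$ within its tier. For a threshold $a$, put

$$
w(x,z)=\min\Big\{\frac{\mu_{j,A}(x\mid z)}{\nu_j(x\mid z)},\,\kappa\Big\},\qquad
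c(x,z)=\mathbf 1\{x\le a\}-\int_{x'\le a}\mu_{j,A}(x'\mid z)\,dx',
$$

$$
h_{j,A,a}(x,z)=w(x,z)c(x,z)-\int w(x',z)c(x',z)\,\nu_j(x'\mid z)\,dx', \tag{1}
$$

with $w=\kappa$ where $\nu_j=0$. These functions are evaluated at $(X_j,Z_j)$. The weight $w$ compares two conditionals of the *normal* law, so no density ratio between the regimes has to be estimated.

**Lemma 4.2 (Repair identity).** *Suppose that no child of $j$ in $V_j$ is a target, and let $h=h_{j,A,a}$.*

*(a) If $j\notin\mathcal T$, then $\mathbb E_Qh=0$ for all $A$ and $a$.*

*(b) If $j\in\mathcal T$ and $A=\mathrm{Pa}(j)\cap V_j$, then for all $a$,*

$$
\Big|\mathbb E_Qh-\big[Q(X_j\le a)-Q^{(j)}(X_j\le a)\big]\Big|\le\eta_j(\kappa).
$$

*In both cases $\mathbb E_Qw\le1$, $|h|\le2\kappa$ and $\mathbb E_Qh^2\le4\kappa$.*

*Proof sketch.* Under $Q$, the joint density of $(X_j,Z_j)$ depends on $x_j$ through $(q_j/p_j)\nu_j$. Multiplying by the untruncated weight $p_j/\nu_j$ leaves $q_j$, which removes the influence of the children. The other targets then integrate out. Appendix A.1 gives the details.

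The first stage of our rule uses

$$
\gamma_j(a)=Q(X_j\le a)-\mathbb E_Q\big[P(X_j\le a\mid X_{D_j})\big].
$$

With a single tier, this is the difference of the two marginal distribution functions.

**Proposition 4.3 (Population identification).** *Let Assumption 4.1 hold. For each $j$ with $\gamma_j\not\equiv0$, let $S_j$ be a set with $\mathrm{Pa}(j)\subseteq S_j\subseteq E_j$ such that $\nu_j$ depends on $z$ only through $x_{S_j}$. The choice $S_j=E_j$ always qualifies. Then*

$$
\mathcal T=\big\{j:\ \gamma_j\not\equiv0\ \text{ and }\ Q_{X_j\mid X_{S_j}}\ne P_{X_j\mid X_{S_j}}\big\},
$$

*where the inequality means that the conditionals differ with positive $Q$-probability.*

Under faithfulness the Markov boundary contains the parents. With a single tier, every superset of the boundary is therefore an admissible $S_j$, and we recover Proposition 4.2 of Lin et al. With chain components as tiers, we obtain the extension to nested root causes. Because $G$ need not be faithful, hidden variables can also be absorbed into it.

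**Proposition 4.4 (Hidden variables).** *Suppose that no target is an ancestor of another, and that the targets and their parents are observed. Any other variables may be hidden. Then the observed margins of $P$ and $Q$ form a single-tier model as in Section 3. It has the same targets, with the same parents and repair effects, and all of them are unnested.*

Our results therefore apply to the observed margins, with overlap measured there. Appendix A.2 proves both propositions.

The restriction on nesting cannot simply be deleted. On $\{\pm1\}^2$, let $p=(1+x_1x_2/2)/4$ and $q=p\,(1+x_2/2)$. This pair arises from $X_2\to X_1$ with $\mathcal T=\{2\}$, and also from $X_1\to X_2$ with $\mathcal T=\{1,2\}$. In both models $P$ is positive and faithful and all repair effects are positive.

### 4.2 Recovery from Finitely Many Anomalous Samples

The procedure takes $\kappa\ge1$, $\Delta\in[d]$, $\delta\in(0,1)$ and $2n$ anomalous samples $X^{(1)},\dots,X^{(2n)}$. Set

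$$
\ell=\Delta\log\frac{ed}{\Delta}+\log\frac{6d}{\delta},\qquad \tau=5\sqrt{\frac{\kappa\ell}{n}}.
$$

**Selecting candidates.** For each $j$ and $i\le n$, draw $\tilde X_j^{(i)}$ from $\mu_{j,\varnothing}(\cdot\mid Z_j^{(i)})$, and form

$$
\hat\gamma_j(a)=\frac1n\sum_{i=1}^n\Big(\mathbf 1\{X_j^{(i)}\le a\}-\mathbf 1\{\tilde X_j^{(i)}\le a\}\Big).
$$

Let $a_j$ maximize $|\hat\gamma_j|$. Call $j$ a candidate if $|\hat\gamma_j(a_j)|>\tau$.

**Scoring candidates.** On the second half of the sample, compute

$$
\hat s_j=\max_{A\subseteq V_j\setminus\{j\},\ |A|\le\Delta}\ \Big|\frac1n\sum_{i=n+1}^{2n}h_{j,A,a_j}\big(X_j^{(i)},Z_j^{(i)}\big)\Big|.
$$

Output the set $\hat{\mathcal T}$ of candidates with $\hat s_j>\tau$.

**Theorem 4.5 (Finite-sample root-cause identification).** *Consider any model of Section 3, and let $n\ge\kappa\ell$. With probability at least $1-\delta$, both of the following hold.*

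*(a) Every $j\in\hat{\mathcal T}\setminus\mathcal T$ satisfies $s\prec j\prec t$ for some targets $s,t$.*

*(b) $\hat{\mathcal T}$ contains every unnested target $t$ with $|\mathrm{Pa}(t)\cap V_t|\le\Delta$ and $\varepsilon_t-\eta_t(\kappa)\ge3\tau$.*

*In particular, suppose that every target is unnested, has at most $\Delta$ parents in its tier, and satisfies $\varepsilon_t-\eta_t(\kappa)\ge\varepsilon$ for some $\varepsilon\in(0,1]$. Then $\hat{\mathcal T}=\mathcal T$ with probability at least $1-\delta$ whenever*

$$
n\ \ge\ \frac{225\,\kappa}{\varepsilon^2}\Big(\Delta\log\frac{ed}{\Delta}+\log\frac{6d}{\delta}\Big). \tag{2}
$$

*Proof sketch.* The first half of the sample finds a threshold at which the repair effect is nearly attained. By Lemma 4.2, the correct parent set turns that effect into a mean with variance $O(\kappa)$. At a non-target with no targeted child in its tier, every parent set gives mean zero. Bernstein's inequality and a union bound finish the argument; see Appendix A.3.

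The theorem covers every model satisfying Assumption 4.1, and hence every model of Lin et al. Indeed, $\Delta=d$ is always allowed, and a large enough $\kappa$ gives $\eta_t(\kappa)\le\varepsilon_t/2$. The choice $\Delta=d$, $\kappa=\sqrt n$, $\delta=1/n$ is consistent on all these models. The sizes of the Markov boundaries and alphabets, and the number of targets, affect (2) only through the overlap.

The normal conditionals need only be approximately correct.

**Proposition 4.6 (Estimated normal law).**

*(a) Suppose the procedure uses conditional densities $\hat\mu_{j,A}$ and $\hat\nu_j$ that are independent of the anomalous sample and lie pointwise within a factor $e^{\pm\beta}$ of the true ones, where $\beta\le1/10$. Then Theorem 4.5(a) and (b) hold with $\tau+8\beta$ in place of $\tau$, in both the procedure and the conclusion.*

*(b) Take a single tier and the hypotheses on the targets that precede (2). Suppose that each variable has at most $m$ values, each $\nu_j$ depends on at most $B\ge\Delta$ unknown coordinates of $z$, and every configuration of at most $2B+1$ variables has $P$-probability at least $p_{\min}$. Then $\mathcal T$ can be recovered with probability $1-2\delta$, without knowing $P$, from $O(\kappa\ell/\varepsilon^2)$ anomalous samples and*

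$$
O\!\left(\frac{B\log(md)+\log(1/\delta)}{p_{\min}\,\varepsilon^2}\right)
$$

*normal samples.*

Appendix A.4 contains the proof.

### 4.3 Optimality

Let $\mathcal M(d,\Delta,\kappa,\varepsilon)$ be the class of single-tier models on $d$ finite-valued variables with the following properties:

- $P$ and $Q$ are strictly positive, and $P$ is faithful to $G$;
- there is one target $t$, which has at most $\Delta$ parents, $\kappa$-overlap, and $\varepsilon_t\ge\varepsilon$;
- a designated outcome is a strict descendant of $t$ and has a shifted marginal.

These models satisfy all hypotheses of Lin et al. and all hypotheses preceding (2).

**Theorem 4.7 (Lower bounds).** *There is an absolute constant $c_0>0$ such that the following hold for $d\ge5$, $\Delta\in[d]$, $\kappa\ge8$, $0<\varepsilon\le1/700$ and $0<\delta\le1/16$. Write $\mathcal M=\mathcal M(d,\Delta,\kappa,\varepsilon)$.*

*(a) If a procedure is given $P$ and $N$ anomalous samples, and returns $\mathcal T$ with probability at least $1-\delta$ throughout $\mathcal M$, then*

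$$
N\ \ge\ \frac{c_0\,\kappa}{\varepsilon^2}\Big(\Delta\log\frac{ed}{\Delta}+\log\frac1\delta\Big).
$$

*(b) Let $\Delta\le(d-3)/2$. Suppose a deterministic procedure knows $P$ and accesses $Q$ only by requesting means of adaptively chosen $[-1,1]$-valued functions, each answered with an arbitrary error of at most $\xi>0$. If it is correct throughout $\mathcal M$, it makes at least $c_0\binom{d-3}{\Delta}\kappa\xi^2/\varepsilon^2$ requests in the worst case.*

*(c) If $P$ is available only through samples, then for any finite sample sizes, every procedure has worst-case error probability at least $1/2$ over $\mathcal M$.*

*Proof sketch.* Two variables are noisy copies of the outcome, and either may be the target. We choose the intervention so that, after averaging over the parents of the target, it looks exactly like an intervention on the outcome. Secret sharing hides those parents among all subsets of $d-3$ further variables of a given size. Each sample carries only $O(\varepsilon^2/\kappa)$ information about the subset. The construction is in Appendix A.5.

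Since $\Delta\log(ed/\Delta)\ge\log(ed)$, part (a) matches (2) up to an absolute constant. For comparison, if a causal order is known, singleton tiers give $\nu_t=p_t$. Theorem 4.5 with $\kappa=\Delta=1$ then needs only $O(\varepsilon^{-2}\log(d/\delta))$ samples. The factors $\kappa$ and $\Delta$ are therefore the cost of not knowing the graph.

Part (b) concerns the maximum over $A$. After rescaling to $[-1,1]$, our scoring step uses means of accuracy of order $\varepsilon/\kappa$. At that accuracy, order $\binom{d-3}{\Delta}/\kappa$ means are necessary. Part (c) shows that knowledge of $P$, or a restriction on it as in Proposition 4.6(b), cannot be dispensed with.

## 5 Conclusions

The marginal shift of a root cause can be expressed as the mean of a statistic that is centered at its non-target descendants. This turns the population criterion of Lin et al. into a finite-sample guarantee under weaker assumptions. The resulting number of anomalous samples is minimax optimal.

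**Limitations and Future Work.** The results are theoretical, and we report no experiments. Targets nested within one tier receive only the partial guarantee of Theorem 4.5(a) and (b). Targets with hidden parents and interventions that leave the normal support are not covered. Optimality is proved for models with $\kappa$-overlap. When $p_t/\nu_t$ is unbounded, as in Gaussian models, the required $\kappa$ can grow as $\varepsilon$ decreases, and parametric methods may do better. The lower bounds use large alphabets for the parents, so the optimal rate for binary systems remains open, as does the optimal number of normal samples in Proposition 4.6(b).

## References

- Andersson, Madigan and Perlman (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* 25.
- Benaloh and Leichter (1988). Generalized secret sharing and monotone functions. *CRYPTO*.
- Bresler, Mossel and Sly (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM J. Comput.* 42.
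- Bresler and Nagaraj (2019). Stein's method for stationary distributions of Markov chains and application to Ising models. *Ann. Appl. Probab.* 29.
- Budhathoki, Janzing, Blöbaum and Ng (2021). Why did the distribution change? *AISTATS*.
- Candès, Fan, Janson and Lv (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *JRSS B* 80.
- Chen, Bello, Aragam and Ravikumar (2023). iSCAN: identifying causal mechanism shifts among nonlinear additive noise models. *NeurIPS*.
- Feldman, Grigorescu, Reyzin, Vempala and Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.
- Guo, Xie, Li, Li, Zeng, Geng, Cai and Zhang (2026). Discovering multiple root causes with few anomalous samples: a causal graphical approach under mean-shift interventions. arXiv:2612.09795.
- Ikram, Chakraborty, Mitra, Saini, Bagchi and Kocaoglu (2022). Root cause analysis of failures in microservices through causal discovery. *NeurIPS*.
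- Ikram, Lee, Agarwal, Saini, Bagchi and Kocaoglu (2025). Root cause analysis of failures from partial causal structures. *UAI*.
- Ingster and Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Jaber, Kocaoglu, Shanmugam and Bareinboim (2020). Causal discovery from soft interventions with unknown targets: characterization and learning. *NeurIPS*.
- Kulinski, Bagchi and Inouye (2020). Feature shift detection: localizing which features have shifted via conditional distribution tests. *NeurIPS*.
- Li, Chu, Scheller, Gagneur and Maathuis (2025). Root cause discovery via permutations and Cholesky decomposition. *JRSS B*.
- Lin, Tagliapietra, Li, Halilaj, Luettin and Cui (2026). StableRCA: mechanism-level root cause analysis without global graph discovery. arXiv:2606.05636.
- Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
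- Meek (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Orchard, Okati, Garrido Mejia, Blöbaum and Janzing (2025). Root cause analysis of outliers with missing structural knowledge. *NeurIPS*.
- Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory* 54.
- Rahman, Lee, Jiang, Jonnalagedda, Guo and Kocaoglu (2026). Beyond conditional independence: root cause analysis with deep causal models. arXiv:2609.36771.
- Robins, Hernán and Brumback (2000). Marginal structural models and causal inference in epidemiology. *Epidemiology* 11.
- Shah and Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
- Squires, Wang and Uhler (2020). Permutation-based causal structure learning with unknown intervention targets. *UAI*.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
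- Varıcı, Shanmugam, Sattigeri and Tajer (2021). Scalable intervention target estimation in linear models. *NeurIPS*.

## Appendix A. Theoretical Analysis

Put $r_j=q_j/p_j$ where $p_j>0$, and $r_j=1$ elsewhere. Then $dQ=r_j\,dQ^{(j)}$ and $dQ^{(j)}=\prod_{s\ne j}r_s\,dP$. Hence $Q\ll Q^{(j)}\ll P$, and the choice of versions of $P$-conditionals is immaterial.

A set of variables is *ancestral* if it contains the parents of its members. The marginal density on an ancestral set is the product of the mechanisms of its members.

### A.1 Proof of Lemma 4.2

The set $E_j\cup\{j\}$ is ancestral. On it, $Q^{(j)}$ has density $p(z)\nu_j(x\mid z)\prod_{s\in\mathcal T\cap E_j}r_s$. Every child of $j$ in $E_j$ lies in $V_j$, so none is a target, and the product does not involve $x$. Thus $\nu_j$ is also the conditional density of $X_j$ given $Z_j$ under $Q^{(j)}$. For every bounded measurable $F$ it follows that

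$$
\mathbb E_QF(X_j,Z_j)=\mathbb E_{Q^{(j)}}\int F(x,Z_j)\,r_j(x,Z_j)\,\nu_j(x\mid Z_j)\,dx. \tag{3}
$$

Also $w\nu_j=\min\{\mu_{j,A},\kappa\nu_j\}$, so $\int w\nu_j\,dx\le1$ for every $z$.

(a) Here $r_j=1$. Since $\int h\nu_j\,dx=0$, equation (3) gives $\mathbb E_Qh=0$. It also gives $\mathbb E_Qw\le1$.

(b) The set $D_j\cup A$ contains all parents of $j$ and none of its descendants. By the local Markov property, $\mu_{j,A}=p_j$. Therefore

$$
w\nu_j=p_j(1-b_j),\qquad r_jw\nu_j=q_j(1-b_j).
$$

Equation (3) gives $\mathbb E_Qw\le1$ and

$$
\mathbb E_Q[wc]=\mathbb E_{Q^{(j)}}\int c\,q_j\,dx-\mathbb E_{Q^{(j)}}\int c\,b_jq_j\,dx. \tag{4}
$$

The integral $\int c\,q_j\,dx=\int_{x\le a}(q_j-p_j)\,dx$ depends only on the parents of $j$. These have the same law under $Q$ and $Q^{(j)}$. So the first term of (4) equals $Q(X_j\le a)-Q^{(j)}(X_j\le a)$.

Since $\int c\,p_j\,dx=0$, the centering term in (1) is

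$$
\int wc\,\nu_j\,dx=-\int c\,b_jp_j\,dx. \tag{5}
$$

Subtract the $Q$-mean of (5) from (4) and use $|c|\le1$. This proves the inequality in (b).

In both cases $|h|\le w+1\le2\kappa$, and $\mathbb E_Qh^2\le2\kappa\,\mathbb E_Qw+2\le4\kappa$. ∎

### A.2 Proofs of Propositions 4.3 and 4.4

**The first stage.** We claim that if no target $s$ satisfies $s\prec j$, then

$$
\gamma_j(a)=Q(X_j\le a)-Q^{(j)}(X_j\le a). \tag{6}
$$

The set $D_j\cup\{j\}\cup\{i:i\prec j\}$ is ancestral. On it, the density of $Q^{(j)}$ relative to $P$ is $\prod_{s\in\mathcal T\cap D_j}r_s$, a function of $x_{D_j}$. Hence $X_j$ has the same conditional law given $X_{D_j}$ under $Q^{(j)}$ as under $P$. Moreover, $Q$ and $Q^{(j)}$ agree on the ancestral set $D_j$. This proves (6).

Two consequences follow. An unnested target has $\sup_a|\gamma_t(a)|=\varepsilon_t$. A non-target $j$ with $\gamma_j\not\equiv0$ satisfies $s\prec j$ for some target $s$.

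**Proof of Proposition 4.3.** Let $j\notin\mathcal T$ have $\gamma_j\not\equiv0$, and take a target $s\prec j$. A targeted child $t$ of $j$ in $V_j$ would satisfy $s\prec t$, which is excluded. So (3) applies with $r_j=1$, and $\nu_j$ is the conditional density of $X_j$ given $Z_j$ in both regimes. As it depends on $z$ only through $x_{S_j}$, it is also the conditional density given $X_{S_j}$ in both regimes. Thus $j$ is not selected.

Let $t\in\mathcal T$. Then $\gamma_t\not\equiv0$, and we can choose $a$ and $\kappa$ with $|\gamma_t(a)|>\eta_t(\kappa)$. Take $A=\mathrm{Pa}(t)\cap V_t$. Lemma 4.2(b) and (6) give $\mathbb E_Qh_{t,A,a}\ne0$. But $h_{t,A,a}$ is a function of $(X_t,X_{S_t})$ whose conditional mean given $X_{S_t}$ is zero under $P$. The two conditional laws must therefore differ, and $t$ is selected. ∎

**Proof of Proposition 4.4.** Let $O$ be the observed set. Let $K$ consist of the variables that are neither targets nor descendants of targets. All parents of targets lie in $K\cap O$, and both $K$ and $K\cup\mathcal T$ are ancestral. Integrating out $K\setminus O$ shows that $P$ has density $p(x_{K\cap O})\prod_{t\in\mathcal T}p_t$ on $(K\cap O)\cup\mathcal T$.

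Order $O$ by listing $K\cap O$, then $\mathcal T$, then the remaining variables. Give each target its original parents, and give every other variable all its predecessors as parents. The observed margin of $P$ factorizes over this DAG, in which no target is an ancestor of another.

The ratio $dQ/dP=\prod_tr_t$ is a function of $x_O$, so it is also the ratio of the observed margins. Hence the observed margin of $Q$ is obtained by replacing each $p_t$ by $q_t$. In both models the repair effects equal the marginal shifts. ∎

### A.3 Proof of Theorem 4.5

**First half of the sample.** The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $n$ independent draws has uniform error above $u$ with probability at most $2e^{-2nu^2}$. Apply it with $u=\sqrt{\ell/(2n)}$ to the two empirical distribution functions in each $\hat\gamma_j$. Outside an event of probability $4de^{-\ell}$,

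$$
\sup_a|\hat\gamma_j(a)-\gamma_j(a)|\le\sqrt{2\ell/n}\le\tau/3\quad\text{for all }j. \tag{7}
$$

**Second half of the sample.** Condition on the first stage, which fixes every $a_j$. Consider a pair $(j,A)$ with $|A|\le\Delta$ that is covered by Lemma 4.2. The statistic $h=h_{j,A,a_j}$ has variance at most $5\kappa$ and satisfies $|h-\mathbb E_Qh|\le4\kappa$. Let $\bar h$ be its empirical mean. Since $\tau\le5$, Bernstein's inequality gives

$$
\Pr\big(|\bar h-\mathbb E_Qh|>\tau\big)\le2\exp\Big(-\frac{n\tau^2}{10\kappa+8\kappa\tau/3}\Big)\le2e^{-\ell}.
$$

There are at most $d(ed/\Delta)^\Delta$ such pairs. The total failure probability is therefore at most $6d(ed/\Delta)^\Delta e^{-\ell}=\delta$. From now on assume (7) and

$$
|\bar h-\mathbb E_Qh|\le\tau\quad\text{for all covered pairs.} \tag{8}
$$

**Part (a).** Let $j\in\hat{\mathcal T}\setminus\mathcal T$. Since $j$ is a candidate, (7) gives $\gamma_j\not\equiv0$. By (6), some target $s$ satisfies $s\prec j$. If $j$ had no targeted child in $V_j$, Lemma 4.2(a) and (8) would give $\hat s_j\le\tau$, a contradiction. Hence $j\prec t$ for some target $t$.

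**Part (b).** Let $t$ be as in the statement. By (6) and (7),

$$
|\hat\gamma_t(a_t)|\ge\varepsilon_t-\tau/3>\tau,\qquad|\gamma_t(a_t)|\ge\varepsilon_t-2\tau/3.
$$

So $t$ is a candidate. As $t$ is unnested, Lemma 4.2(b) applies to $A=\mathrm{Pa}(t)\cap V_t$. Together with (8), it yields

$$
\hat s_t\ge\varepsilon_t-\tfrac23\tau-\eta_t(\kappa)-\tau\ge\tfrac43\tau>\tau.
$$

**Exact recovery.** Inequality (2) implies $n\ge\kappa\ell$ and $3\tau\le\varepsilon$. Part (b) gives $\mathcal T\subseteq\hat{\mathcal T}$. Since $\prec$ is transitive and all targets are unnested, part (a) gives the reverse inclusion. ∎

### A.4 Proof of Proposition 4.6

(a) Hats denote the quantities in (1) computed from the estimates. We have $e^{-2\beta}w\le\hat w\le e^{2\beta}w$, $|\hat c|\le1$ and $|\hat c-c|\le e^\beta-1$. For $\beta\le1/10$, this gives $|\hat w\hat c-wc|\le3.3\beta w$. Using $\int w\nu_j\,dx\le1$,

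$$
\Big|\int\hat w\hat c\,\hat\nu_j\,dx-\int wc\,\nu_j\,dx\Big|\le e^{2\beta}(e^\beta-1)+3.3\beta\le4.6\beta.
$$

For the pairs covered by Lemma 4.2 we have $\mathbb E_Qw\le1$, and hence $|\mathbb E_Q\hat h-\mathbb E_Qh|\le8\beta$.

Also $|\hat h|\le\hat w+1\le2\kappa$ and $\mathbb E_Q\hat h^2\le2e^{2\beta}\kappa+2\le5\kappa$, so the Bernstein bound above applies to $\hat h$. In the first stage, sampling from $\hat\mu_{j,\varnothing}$ adds a bias of at most $e^\beta-1\le8\beta/3$. Thus (7) and (8) hold with $\tau+8\beta$ in place of $\tau$, and the rest of Appendix A.3 is unchanged.

(b) Put $\beta=\varepsilon/48$. There are at most $(md+1)^{2B+1}$ configurations of at most $2B+1$ variables. By the multiplicative Chernoff bound, the stated normal sample size puts all their empirical frequencies within a factor $e^{\pm\beta/6}$ of the truth, with probability $1-\delta$. Every empirical conditional $\hat p(x_j\mid x_S)$ with $|S|\le2B$ is then accurate within $e^{\pm\beta/3}$. This provides all the $\hat\mu_{j,A}$.

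For $\hat\nu_j$, we use neighborhood selection as in Bresler et al. (2013). Choose $S\subseteq E_j$ with $|S|\le B$ such that $\hat p(x_j\mid x_{S\cup S'})$ is within $e^{\pm2\beta/3}$ of $\hat p(x_j\mid x_S)$, for all $x$ and all $S'\subseteq E_j$ with $|S'|\le B$. The set of coordinates on which $\nu_j$ depends has this property, so a choice exists. Taking $S'$ to be that set shows that, for any such choice, $\hat\nu_j=\hat p(\cdot\mid x_S)$ is within $e^{\pm\beta}$ of $\nu_j$.

Finally, $n\ge900\kappa\ell/\varepsilon^2$ gives $3(\tau+8\beta)\le\varepsilon$, and part (a) applies. ∎

### A.5 Proof of Theorem 4.7

Set $\rho=1/\kappa\le1/8$ and $\alpha=25\varepsilon\le1/28$.

**A construction on the six-cycle.** Let $Y$ be uniform on the cycle $\mathbb Z_6$, and write $g(y)=(-1)^y$. Given $Y=y$, draw $X$ and a *hint* $H$ independently, as follows.

- $X\in\mathbb Z_6$ has law $k(x\mid y)=\rho^{\min\{\mathrm{dist}(x,y),2\}}/\Gamma$, where $\Gamma=1+2\rho+3\rho^2$.
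- $H$ is each of the two edges at $y$ with probability $(1-\rho)/2$, and is the vertex $y$ with probability $\rho$.

The hint has twelve possible values. Given an edge, $Y$ is uniform on its endpoints. For adjacent $y,y'$ we have $k(x\mid y')\le\kappa\,k(x\mid y)$. Hence, almost surely,

$$
\Pr(X=x\mid H)\le\tfrac{1+\kappa}{2}\,k(x\mid Y)\quad\text{for all }x. \tag{9}
$$

**Lemma A.1.** *There are functions $f(x,H)$ and $\phi(y)$ such that, writing $f=f(X,H)$:*

1. *$\mathbb E[f\mid H]=0$ and $f\ge-14$;*
2. *$\mathbb E[f\mid X,Y]=\phi(Y)$;*
3. *$\mathbb E(f-\phi(Y))^2\le230\rho$;*
4. *$\mathbb E[f\,g(Y)]>0$ and $\mathbb E[f\,g(X)]>2/5$.*

*Proof.* Let $v(x)=x+2$ for even $x$ and $v(x)=x+3$ for odd $x$. This is an even vertex at distance at least two from $x$. The two arcs from $x$ to $v(x)$ have lengths $L_1,L_2\in\{2,3,4\}$ with $L_1+L_2=6$. Define

$$
f_0(x,H)=\begin{cases}(-1)^{x+i-1}(2i-1),&H\text{ is the }i\text{th edge from }x\text{ on either arc},\\ 6(1-\rho)/\rho,&H\text{ is the vertex }v(x),\\ 0,&H\text{ is any other vertex.}\end{cases}
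$$

Average $f_0(x,\cdot)$ over the two edges at a vertex $y$.

- At $y=x$, the average is $g(y)$.
- At the $i$th interior vertex of an arc, it is $(-1)^{x+i}[(2i+1)-(2i-1)]/2=g(y)$.
- At $y=v(x)$, it is $-[(2L_1-1)+(2L_2-1)]/2=-5=g(y)-6$.

The vertex hint cancels the deficit in the last case. Hence $\mathbb E[f_0\mid X,Y]=(1-\rho)g(Y)$.

Put $f=f_0-\mathbb E[f_0\mid H]$. Since $X$ and $H$ are independent given $Y$, property 2 holds. On edge hints $|f_0|\le7$. On vertex hints $f_0\ge0$ and $\mathbb E[f_0\mid H]\le12\rho$, because each vertex has at most two preimages under $v$. This gives property 1.

For property 3, let $u=f_0-g(Y)$. When $H$ is an edge and $X=Y$, we have $u=0$. When $H$ is an edge and $X\ne Y$, which has probability at most $3\rho$, we have $|u|\le8$. When $H$ is a vertex, $u^2\le1+f_0^2$. Since $\Pr(Y=v(X))=\rho^2/\Gamma$, we obtain $\mathbb Eu^2\le192\rho+37\rho=229\rho$. Now

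$$
f-g(Y)=\big(u-\mathbb E[u\mid H]\big)-\mathbb E[g(Y)\mid H],
$$

and the two terms are orthogonal. The conditional mean $\mathbb E[g(Y)\mid H]$ is zero on edge hints and $g(Y)$ on vertex hints, so its second moment is $\rho$. By property 2, $\mathbb E(f-\phi(Y))^2\le\mathbb E(f-g(Y))^2\le230\rho$.

For property 4, the same facts give

$$
\mathbb E[fg(Y)]=\mathbb E[f_0g(Y)]-\mathbb E\big[f_0\,\mathbb E[g(Y)\mid H]\big]=(1-\rho)(1-6\rho^2/\Gamma)>0.79.
$$

Also $\mathbb E[g(X)\mid Y]=\theta g(Y)$, where $\theta=(1-\rho)^2/\Gamma\ge49/83$. By property 2,

$$
\mathbb E[fg(X)]=\mathbb E[\phi(Y)g(X)]=\theta\,\mathbb E[fg(Y)]>2/5.\qquad∎
$$

**Hiding the parent set.** Let $\Delta'=\min\{\Delta,\lfloor(d-3)/2\rfloor\}$. Let $A$ range over the $M=\binom{d-3}{\Delta'}$ subsets of $[d-3]$ of size $\Delta'$.

Given $Y$, draw two copies $X_1,X_2$ of $X$ and one hint $H_A$ for each $A$, all independently. Identify hints with elements of $\mathbb Z_{12}$. Independently for each $A$, draw shares $(U_{A,i})_{i\in A}$ uniformly subject to $\sum_{i\in A}U_{A,i}=H_A$. Put $W_i=(U_{A,i})_{A\ni i}$. Let $P$ be the law of the $d$ variables $X_1,X_2,Y,W_1,\dots,W_{d-3}$, and designate $Y$ as the outcome.

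The vector $W_A$ determines $H_A$. For $A'\ne A$, it contains only a proper subset of the shares of $H_{A'}$. These partial shares are jointly uniform and independent of $(X_1,X_2,Y)$, the hints, and the shares of $H_A$. Thus $W_A$ has full support, and $P(X_t=x\mid W_A)=P(X_t=x\mid H_A)$ for $t=1,2$.

Let $G_{t,A}$ be a complete DAG that lists $W_A$ first, then $X_t$, then the other variables. In it, replace the mechanism of $X_t$ by

$$
q_t(x\mid W_A)=P(X_t=x\mid H_A)\,\big(1+\alpha f(x,H_A)\big).
$$

By property 1, this is a probability mass function and $1+\alpha f\ge1/2$. The resulting law is

$$
dQ_{t,A}=\big(1+\alpha f(X_t,H_A)\big)\,dP.
$$

By property 4, the marginal of $Y$ shifts, and the mean of $g(X_t)$ shifts by more than $2\alpha/5$. Code $\mathbb Z_6$ as $0,\dots,5$. Summation by parts bounds the shift of this mean by ten times the Kolmogorov distance. Hence $\varepsilon_t>\alpha/25=\varepsilon$.

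**Positivity and faithfulness.** We now perturb these models into $\mathcal M$, keeping one common normal law. First mix $P$ with a small amount of the uniform law on the product of the alphabets. At values of the other variables that have positive $P$-probability, the full conditional of $X_t$ tends to $k(\cdot\mid Y)$ as the amount tends to zero. At all other values it equals $1/6$. The conditional of $X_t$ given $W_A$ also converges. By (9), all ratios $p_t/\nu_t$ have limit at most $\max\{(1+\kappa)/2,6\}<\kappa$.

Next move to a nearby positive law $P'$ that satisfies no conditional independence relation among the variables. Such laws are dense, because each relation is a nontrivial polynomial constraint (Meek, 1995). Then $P'$ is faithful to every complete DAG. Define $Q'_{t,A}$ by inserting the same $q_t$ into the factorization of $P'$ over $G_{t,A}$.

The overlap and shift inequalities are strict, so they survive small perturbations. Thus every $(P',Q'_{t,A})$ belongs to $\mathcal M$ with target $X_t$, and can be made arbitrarily close to $(P,Q_{t,A})$ in total variation.

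**Orthogonality.** Define a reference law by $dQ_0=(1+\alpha\phi(Y))\,dP$, noting that $1+\alpha\phi\ge1/2$. Put $F_{t,A}=f(X_t,H_A)-\phi(Y)$, so that

$$
dQ_{t,A}-dQ_0=\alpha F_{t,A}\,dP,\qquad \mathbb E_PF_{t,A}^2\le230\rho.
$$

Fix $t$. Given $(X_1,X_2,Y)$, the variables $F_{t,A}$ are independent across $A$, and they have mean zero by property 2. With $\sigma=460\alpha^2\rho$, it follows that

$$
\mathbb E_{Q_0}\Big[\frac{dQ_{t,A}}{dQ_0}\frac{dQ_{t,A'}}{dQ_0}\Big]=1+\alpha^2\,\mathbb E_P\frac{F_{t,A}F_{t,A'}}{1+\alpha\phi(Y)}\quad
\begin{cases}=1,&A\ne A',\\ \le1+\sigma,&A=A'.\end{cases} \tag{10}
$$

**Part (a).** Given $N$, choose $P'$ so close to $P$ that the $N$-fold products of $Q'_{t,A}$ and $Q_{t,A}$ are within total variation distance $\delta$, for all $t,A$. Run the procedure with input $P'$. On samples from any $Q_{t,A}$, it returns $\{X_t\}$ with probability at least $1-2\delta$.

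Let $\bar Q_t=M^{-1}\sum_AQ_{t,A}^{\otimes N}$. By (10),

$$
\chi^2\big(\bar Q_t\,\|\,Q_0^{\otimes N}\big)\le(e^{N\sigma}-1)/M.
$$

Suppose $N\sigma\le\log(1+M/4)$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, each $\bar Q_t$ is within $1/4$ of $Q_0^{\otimes N}$. The error probabilities under $\bar Q_1$ and $\bar Q_2$ then sum to at least $1/2$, contradicting $4\delta\le1/4$. Hence

$$
N\sigma>\log(1+M/4)\ge\tfrac14\log M.
$$

For $d\ge5$ we have $\Delta'\ge\Delta/6$. The ratio $\lambda=(d-3)/\Delta'$ is at least $2$, and $ed/\Delta\le\frac{5e}2\lambda\le\lambda^4$. So $\log M\ge\Delta'\log\lambda\ge\frac{\Delta}{24}\log\frac{ed}\Delta$, and

$$
N\sigma\ge\frac{\Delta}{96}\log\frac{ed}{\Delta}. \tag{11}
$$

For the dependence on $\delta$, fix one set $A$. Then

$$
\mathrm{KL}(Q_{1,A}\|Q_{2,A})\le\chi^2(Q_{1,A}\|Q_{2,A})\le2\alpha^2\,\mathbb E_P(F_{1,A}-F_{2,A})^2\le4\sigma.
$$

The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that the two error probabilities of any test between two laws sum to at least $\frac12e^{-\mathrm{KL}}$. Applied to the $N$-fold products, it gives $4\delta\ge\frac12e^{-4N\sigma}$. For $\delta\le1/16$, this yields

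$$
N\sigma\ge\tfrac1{16}\log(1/\delta). \tag{12}
$$

Since $\sigma$ is an absolute constant times $\varepsilon^2/\kappa$, averaging (11) and (12) proves (a).

**Part (b).** Here $\Delta'=\Delta$. Choose $P'$ so that each $Q'_{t,A}$ is within total variation distance $\xi/4$ of $Q_{t,A}$. Answer every request $\psi$ by $\mathbb E_{Q_0}\psi$. For fixed $t$, the $F_{t,A}$ are orthogonal in $L^2(P)$, so Bessel's inequality gives

$$
\sum_A\big(\mathbb E_{Q_{t,A}}\psi-\mathbb E_{Q_0}\psi\big)^2\le230\alpha^2\rho=\sigma/2.
$$

At most $2\sigma/\xi^2$ sets $A$ have a difference above $\xi/2$. For all other $A$, the answer is within $\xi$ of $\mathbb E_{Q'_{t,A}}\psi$. After fewer than $M\xi^2/(2\sigma)$ requests, the answers are therefore still valid for some $Q'_{1,A}$ and for some $Q'_{2,A'}$. These models have different targets, so a correct procedure cannot yet stop.

**Part (c).** Use a single hint $H$, and let $J$ be uniform on $[m]$ and independent of everything else. For a permutation $\pi$ of $\mathbb Z_{12}\times[m]$, put $W_1=\pi(H,J)$. Let the other $W_i$ be independent fair bits. Call this law $P^\pi$, and set

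$$
dQ^\pi_t=(1+\alpha f(X_t,H))\,dP^\pi.
$$

This is an intervention on $X_t$ with the single parent $W_1$. The perturbation above applies to each $\pi$, so these pairs are limits of models in $\mathcal M$.

Draw $\pi$ uniformly at random, and let $N$ be the total number of normal and anomalous samples. In both regimes $J$ is uniform and independent of $(X_1,X_2,Y,H)$. The $N$ values of $J$ are therefore distinct with probability at least $1-N^2/m$. On that event, the values of $W_1$ are uniformly random distinct labels, independent of all other observed coordinates.

By property 2, those other coordinates have the same law under $Q_1^\pi$ and $Q_2^\pi$, and this law does not depend on $\pi$. The laws of the whole dataset for $t=1$ and $t=2$, averaged over $\pi$, are thus within total variation distance $N^2/m$. For some $t$ and $\pi$, the error probability is at least $(1-N^2/m)/2$. Letting the perturbation vanish and then $m\to\infty$ proves (c). ∎
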